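\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[totalwidth=450pt,totalheight=640pt]{geometry}

\newtheorem{DEF}{Definition}
\newtheorem{LEM}{Lemma}
\newtheorem{THE}{Theorem}
\newtheorem{COR}{Corollary}
\newtheorem{CLM}{Claim}
\newtheorem{PRO}{Proposition}
\theoremstyle{definition}
\newtheorem{EXA}{Example}

\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\tri}{\operatorname{tri}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\tw}{\operatorname{tw}}
\newcommand{\trw}{\operatorname{trw}}
\newcommand{\erw}{\operatorname{erw}}
\newcommand{\att}{\operatorname{att}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\inc}{\mathrm{inc}}

\title{Algorithms and a Width Dichotomy for\\ Value-Based Argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In value-based argumentation, the success of an attack depends on how an
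audience ranks the values of the two arguments involved. It is NP-complete
to decide whether some audience accepts a given argument, and
co-NP-complete to decide whether all audiences do. Kim, Ordyniak, and
Szeider (\emph{Artificial Intelligence} 175, 2011) solved both problems in
linear time for systems whose extended graph structure has bounded
treewidth.

We extend their theorem to a much more general parameter, the triangular
width. For systems with $n$ arguments and triangular width $k$, we solve
both problems in time $n^{O(k)}$ if a decomposition of that width is given,
and in time $n^{O(k\log n)}$ otherwise. Within a broad family of width
measures defined by cuts, this is the exact limit: either a bound on the
measure implies a bound on the triangular width, or the problems are
(co-)NP-hard at constant width. For two intermediate parameters we obtain
fixed-parameter algorithms. They run in time $2^{O(k^2)}n^{O(1)}$ for
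extended rank-width $k$, and in time $k!\,2^{O(k)}n$ given a tree
decomposition of the incidence graph of width $k$. The exponents in
$n^{O(k)}$ and $2^{O(k^2)}$ are optimal up to constant factors under the
Exponential Time Hypothesis. Under its strong version, $k!$ cannot be
replaced by $(k!)^{1-\varepsilon}$.
\end{abstract}

\section{Introduction}

Dung~\cite{Dung} models a dispute as a directed graph whose vertices are
arguments and whose edges are attacks. Bench-Capon~\cite{BC} refined this
model to explain why people who see the same arguments may reach different
conclusions. Each argument promotes a \emph{value}, an \emph{audience}
ranks the values, and an attack fails if its target has the higher rank. An
argument is \emph{subjectively accepted} if some audience accepts it, and
\emph{objectively accepted} if every audience does.

The corresponding decision problems are NP-complete and co-NP-complete,
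respectively~\cite{DBC}. They stay hard when the attacks form a
tree~\cite{Dunne07}, so a useful structural parameter has to take the
values into account. Kim, Ordyniak, and Szeider~\cite{KOS} achieved this
with the \emph{extended graph structure}, in which arguments are adjacent
if one attacks the other or if they have the same value. Using Courcelle's
Theorem, they showed that both problems can be solved in linear time if
this graph has bounded treewidth \cite[Theorem~3]{KOS}, and they proposed
to study other parameters of it. Their theorem requires that the attacks
are sparse and that each value belongs to boundedly many arguments, and it
comes with no explicit dependence on the treewidth. Algorithms for dense
systems \emph{without} values are available through
clique-width~\cite{DSW,MHGF}. For value-based systems we know of no earlier
generalization of the theorem of~\cite{KOS}.

\paragraph{Contribution}
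We consider three parameters. Each is strictly more general than its
predecessor, and the first is strictly more general than the treewidth of
the extended graph structure.
\begin{itemize}
\item The \emph{incidence treewidth} is the treewidth of the graph obtained
from the attacks by adding each value as a vertex adjacent to its
arguments.
\item The \emph{extended rank-width} is small if the arguments can be
divided recursively so that, at each cut, few values occur on both sides
and the matrices of crossing attacks have small rank.
\item The \emph{triangular width} asks only that these matrices have no
large triangular submatrix with ones on the diagonal. Moreover, the
division may stop at any set of arguments that uses few values.
\end{itemize}
For systems with $n$ arguments we solve both acceptance problems
\begin{itemize}
\item[(P1)] in time $n^{O(k)}$ given a decomposition of triangular width
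$k$, and in time $n^{O(k\log n)}$ if such a decomposition is only known to
exist;
\item[(P2)] in time $2^{O(k^2)}n^{O(1)}$ for extended rank-width $k$, with
no decomposition given;
\item[(P3)] in time $2^{O(k\log k)}n$ for incidence treewidth $k$, and in
time $k!\,2^{O(k)}n$ if a tree decomposition of that width is given.
\end{itemize}
Result (P3) already contains \cite[Theorem~3]{KOS}. The following results
show how far one can go.
\begin{itemize}
\item[(N1)] Take any measure of matrices that is monotone under submatrices
and grows boundedly when a row or column is added. If it does not bound the
order of triangular submatrices, then the problems are (co-)NP-hard even
given a decomposition of constant width in that measure. This applies in
particular to the analogue of mim-width.
\item[(N2)] Under the Exponential Time Hypothesis, the bounds $n^{O(k)}$ in
(P1) and $2^{O(k^2)}$ in (P2) cannot be improved to $f(k)n^{o(k)}$ and
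$2^{o(k^2)}$.
\item[(N3)] Under the Strong Exponential Time Hypothesis, time
$(k!)^{1-\varepsilon}n^{O(1)}$ is impossible, both when $k$ is the
pathwidth of the extended graph structure and when $k$ is the number of
values.
\end{itemize}
Together, (P1) and (N1) classify width measures. They do not classify all
tractable classes. In particular, we do not claim to cover the bipartite
systems with two arguments per value from~\cite{KOS}, or the tree-shaped
classes from~\cite{Dunne10}.

Several ingredients have precedents. Triangular rank is a classical matrix
parameter. For undirected graphs, the width it defines is an instance of
the $\mathcal F$-branchwidth of Eiben et al.~\cite{EGHJK}, who also use
Ramsey's Theorem to compare such widths. Extended rank-width adapts the
definitions of \cite{OS,KR}. Representing a partial solution by a few
vertices, and guessing the effect of the other side of a cut, follows
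Bui-Xuan, Telle, and Vatshelle~\cite{BTV}. Dynamic programming over
orderings of bags appears in \cite{Bonamy,DJOO}, and local consistency
replaces an unknown tree decomposition in~\cite{DKV}. Our proof of (N2)
adapts a construction of Bergougnoux, Korhonen, and Nederlof~\cite{BKN},
and lower bounds akin to (N3) are known for other problems \cite{LMS,GW}.
The difficulty specific to our setting is that a dense cut may carry
comparisons between unboundedly many values. We show that its triangular
rank bounds how many of these values matter.

\bigskip\noindent
Section~\ref{sec:pre} contains the definitions. We prove (P1), (P2), and
(N1) in Section~\ref{sec:tri}, (P3) in Section~\ref{sec:tw}, and (N2) and
(N3) in Section~\ref{sec:lb}. Section~\ref{sec:con} lists open questions.
Three technical proofs are deferred to an appendix.

\section{Systems, audiences, and decompositions}\label{sec:pre}

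\subsection{Value-based systems}

\begin{DEF}
A \emph{value-based system} $F=(X,A,V,\eta)$ consists of a finite set $X$
of \emph{arguments}, a set $A\subseteq X\times X$ of \emph{attacks}, a set
$V$ of \emph{values}, and a map $\eta:X\to V$ such that each set
$\eta^{-1}(v)$ induces an acyclic subgraph of $(X,A)$. Its
\emph{value-width} is $\max_v|\eta^{-1}(v)|$.
\end{DEF}

We assume that $\eta$ is onto and that $n=|X|\geq2$. We write
$\ol Y=X\setminus Y$ and put $\max\emptyset=0$.

It is convenient to describe audiences by numbers. A \emph{ranking} of
$Y\subseteq X$ is an injective map $\rho:\eta(Y)\to(0,\infty)$, and we
abbreviate $\rho(\eta(x))$ to $\rho(x)$. An \emph{audience} is a ranking of
$X$. Only the order of the ranks will matter, so these are the specific
audiences of~\cite{KOS}. An attack $(x,y)$ is \emph{successful} if
$\rho(x)\geq\rho(y)$. For $S\subseteq Y$ and $z\in X$ let
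\[
 \att_S(z)=\max\{\rho(x)\mid x\in S,\ (x,z)\in A\}.
\]

\begin{LEM}\label{lem:eval}
For every ranking $\rho$ of $Y$ and every $q:Y\to[0,\infty)$ there is a
unique set $S\subseteq Y$ such that
\begin{equation}\label{eq:eval}
 y\in S\iff\max\{q(y),\att_S(y)\}<\rho(y)\qquad\text{for all }y\in Y.
\end{equation}
It can be computed in polynomial time.
\end{LEM}
\begin{proof}
Ranks do not increase along successful attacks, so a cycle of such attacks
would stay within one value. Hence the successful attacks inside $Y$ have a
topological order. In this order, \eqref{eq:eval} determines the membership
of each argument from that of earlier ones.
\end{proof}

For $Y=X$ and $q=0$, the set $S$ is the unique preferred extension of the
acyclic system of successful attacks~\cite{Dung}. We say that the audience
\emph{accepts} the arguments in $S$ and \emph{rejects} all others.

\subsection{Computational problems}

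Given $F$ and a query argument $x$, \textsc{Subjective Acceptance} asks
whether some audience accepts $x$, and \textsc{Objective Acceptance} asks
whether every audience does. Our algorithms solve a common generalization.
\begin{quote}
\emph{Instance:} A value-based system $F$ and sets $X^+,X^-\subseteq X$.

\emph{Question:} Is there a \emph{suitable} audience, that is, one that
accepts every argument in $X^+$ and rejects every argument in $X^-$?
\end{quote}
The choice $(X^+,X^-)=(\{x\},\emptyset)$ gives \textsc{Subjective
Acceptance}, and $(\emptyset,\{x\})$ gives the complement of
\textsc{Objective Acceptance}.

\subsection{Graphical models and width measures}

The \emph{extended graph structure} $G_F^\ext$ is the undirected graph on
$X$ in which distinct arguments are adjacent if one attacks the other or if
they have the same value. The \emph{incidence graph} $G_F^\inc$ has vertex
set $X\cup V$, an edge $xy$ for each attack $(x,y)$, and an edge between
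$x$ and $\eta(x)$ for each $x\in X$. We use the standard notions of tree
and path decompositions and write $\tw$ for treewidth.

For $Y\subseteq X$, let $A[Y,\ol Y]$ be the $0/1$ matrix with rows $Y$ and
columns $\ol Y$ whose ones are the attacks from $Y$ to $\ol Y$. The
\emph{cut matrices} of $Y$ are $A[Y,\ol Y]$ and $A[\ol Y,Y]$. The
\emph{boundary} of $Y$ is the set of values
$\partial Y=\eta(Y)\cap\eta(\ol Y)$. The values in
$\eta(Y)\setminus\partial Y$ are \emph{private} to $Y$.

A \emph{line} of a matrix is a row or a column. A \emph{submatrix} is
obtained by deleting lines and permuting rows and columns. We allow
matrices with no rows or no columns.

\begin{DEF}
A \emph{cut measure} is a map $\mu$ from $0/1$ matrices to $\mathbb N$ with
two properties:
\begin{enumerate}
\item $\mu(M')\leq\mu(M)$ whenever $M'$ is a submatrix of $M$.
\item There is a nondecreasing function $g$ such that
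$\mu(M')\leq g(\mu(M))$ whenever $M'$ arises from $M$ by adding one line.
\end{enumerate}
\end{DEF}

\begin{DEF}
A \emph{decomposition} of $F$ is a rooted tree with a nonempty set
$X_t\subseteq X$ at each node $t$. The root carries $X$, and each inner
node has two children whose sets partition its own. For a cut measure
$\mu$, the \emph{$\mu$-width} of the decomposition is the least $k\geq1$
such that
\begin{enumerate}
\item for each node $t$, we have $|\partial X_t|\leq k$ and both cut
matrices $M$ of $X_t$ satisfy $\mu(M)\leq k$;
\item for each leaf $t$, we have $|\eta(X_t)|\leq k$.
\end{enumerate}
\end{DEF}

\begin{DEF}
The \emph{triangular rank} $\tri(M)$ of a $0/1$ matrix $M$ is the largest
$\ell$ for which there are rows $x_1,\dots,x_\ell$ and columns
$y_1,\dots,y_\ell$ with $M(x_i,y_i)=1$ for all $i$ and $M(x_i,y_j)=0$ for
all $i<j$. By $\rk(M)$ we denote the rank of $M$ over $\mathrm{GF}(2)$.

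The \emph{triangular width} $\trw(F)$ is the least $\tri$-width of a
decomposition of $F$. The \emph{extended rank-width} $\erw(F)$ is the least
$\rk$-width of a decomposition whose leaves carry single arguments.
\end{DEF}

Both $\tri$ and $\rk$ are cut measures. A triangular matrix with nonzero
diagonal is nonsingular. Hence $\tri(M)$ is at most the rank of any matrix,
over any field, that has the same nonzero positions as $M$.

\begin{PRO}\label{pro:compare}
Every value-based system satisfies $\trw(F)\leq|V|$ and
\[
 \trw(F)\leq\erw(F)\leq\tw(G_F^\inc)+1\leq\tw(G_F^\ext)+2.
\]
\end{PRO}
The proof is in the appendix.

\begin{EXA}
Each of the three gaps in this chain can be unbounded. If all arguments
have the same value and the attacks form a path, then
$\tw(G_F^\inc)\leq2$ but $\tw(G_F^\ext)=n-1$. If the attacks form a
transitive tournament and the arguments of each value are consecutive in
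it, then $\erw(F)=1$ but $\tw(G_F^\inc)\geq n-1$.

Finally, take the vertices of a square grid as arguments with distinct
values, and let each attack all other vertices except its neighbors. Every
row of a cut matrix has at most four zeros, so $\trw(F)\leq5$. But grids
have unbounded rank-width~\cite{Jelinek}, and complementing a matrix
changes its rank by at most one, so $\erw(F)$ is unbounded.
\end{EXA}

\section{Triangular width}\label{sec:tri}

This section proves the following three results.

\begin{THE}\label{thm:main}
\textsc{Subjective} and \textsc{Objective Acceptance} can be decided
\begin{enumerate}
\item[(A)] in time $(kd)^{O(k)}n^{O(1)}$, and hence in time $n^{O(k)}$,
given a decomposition of $\tri$-width at most $k$ in which every cut matrix
has at most $d$ distinct rows;
\item[(B)] in time $n^{O(k\log n)}$, given only an integer
$k\geq\trw(F)$.
\end{enumerate}
\end{THE}

\begin{COR}\label{cor:rw}
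Both problems can be decided in time $2^{O(k^2)}n^{O(1)}$ for
$k=\erw(F)$. No decomposition needs to be given.
\end{COR}

\begin{THE}\label{thm:dich}
Let $\mu$ be a cut measure.
\begin{enumerate}
\item[(A)] Suppose that, for every $c$, the matrices $M$ with
$\mu(M)\leq c$ have bounded triangular rank. Then, for every fixed $k$,
both problems can be decided in polynomial time given a decomposition of
$\mu$-width at most $k$, and in time $n^{O(\log n)}$ if one is only known
to exist.
\item[(B)] Otherwise there is a constant $k$ such that \textsc{Subjective
Acceptance} is NP-hard and \textsc{Objective Acceptance} is co-NP-hard for
systems of value-width~3 given with a decomposition of $\mu$-width at
most~$k$.
\end{enumerate}
\end{THE}

\subsection{Profiles and records}

The accepted arguments in $Y$ affect an argument outside $Y$ only through
the highest rank with which they attack it. This motivates the next
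definition.

\begin{DEF}
A \emph{profile} of $Y\subseteq X$ is a function $p:\ol Y\to[0,\infty)$ of
the form
\[
 p(z)=\max\{w(x)\mid x\in Y,\ (x,z)\in A\}
\]
for some weights $w:Y\to[0,\infty)$. We write $\im p$ for the set of
\emph{positive} numbers that $p$ takes.
\end{DEF}

\begin{LEM}\label{lem:profile}
Let $\tri(A[Y,\ol Y])\leq k$, and let $p$ be the profile of $Y$ with
weights $w$. One can set all but at most $k$ weights to zero without
changing $p$, in such a way that the remaining positive weights belong to
$\im p$.
\end{LEM}
\begin{proof}
Choose an inclusion-minimal set $\{x_1,\dots,x_\ell\}$ of arguments whose
weights suffice to produce $p$, numbered so that
$w(x_1)\geq\dots\geq w(x_\ell)$. By minimality, dropping $x_j$ lowers the
profile at some $y_j\in\ol Y$. Thus $x_j$ attacks $y_j$, we have
$p(y_j)=w(x_j)$, and no $x_i$ with $i<j$ attacks $y_j$. Hence $\ell\leq k$.
\end{proof}

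In particular, $|\im p|\leq k$. If $A[Y,\ol Y]$ has at most $d$ distinct
rows, we can list all profiles of $Y$ with entries in $\{0,\dots,L\}$ by
trying at most $(dL+1)^k$ choices of rows and weights.

A record describes the boundary ranks, the attacks that leave $Y$, and the
attacks that are expected to enter $Y$.

\begin{DEF}
A \emph{record} for $Y$ is a triple $(r,p,q)$, where
$r:\partial Y\to(0,\infty)$ is injective, $p$ is a profile of $Y$, and $q$
is a profile of $\ol Y$. It is \emph{realizable} if there are a ranking
$\rho$ of $Y$ that extends $r$ and a set $S\subseteq Y$ such that
\begin{enumerate}
\item[R1] $\rho$, $q$, and $S$ satisfy \eqref{eq:eval};
\item[R2] $p(z)=\att_S(z)$ for all $z\in\ol Y$;
\item[R3] $\rho(v)\notin\im q$ for every value $v$ that is private to $Y$;
\item[R4] $X^+\cap Y\subseteq S$ and $X^-\cap S=\emptyset$.
\end{enumerate}
\end{DEF}

The set $X$ has only one record, and this record is realizable if and only
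if a suitable audience exists. Applying an increasing bijection of
$[0,\infty)$ to all numbers preserves profiles, records, and realizations.
Realizability therefore depends only on the \emph{normal form} of a record,
which is obtained by replacing its positive numbers, in increasing order,
with $1,2,\dots$.

To combine two records, we must match their profiles and also prevent
different values from receiving the same rank.

\begin{DEF}
Let $Y$ be the disjoint union of $Y_1$ and $Y_2$. A \emph{junction}
$(r,p_1,p_2,q)$ consists of an injective map
$r:\partial Y_1\cup\partial Y_2\to(0,\infty)$ and profiles $p_1$, $p_2$,
$q$ of $Y_1$, $Y_2$, $\ol Y$, respectively, such that the four sets
\begin{gather*}
 r(\partial Y_1\cup\partial Y_2),\qquad
 N_0=\im q\setminus r(\partial Y),\\
 N_1=\im p_1\setminus r(\partial Y_1),\qquad
 N_2=\im p_2\setminus r(\partial Y_2)
\end{gather*}
are pairwise disjoint. Put $p=\max\{p_1,p_2\}$ on $\ol Y$,
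$q_1=\max\{q,p_2\}$ on $Y_1$, and $q_2=\max\{q,p_1\}$ on $Y_2$. The
junction \emph{induces} the record $(r|_{\partial Y},p,q)$ for $Y$ and the
records $(r|_{\partial Y_i},p_i,q_i)$ for $Y_i$, $i=1,2$.
\end{DEF}

These triples are indeed records. We have
$\partial Y\subseteq\partial Y_1\cup\partial Y_2$, and each of $p,q_1,q_2$
is the profile obtained by combining two weight functions with disjoint
domains.

\begin{LEM}\label{lem:join}
A record for $Y$ is realizable if and only if it is induced by a junction
whose induced records for $Y_1$ and $Y_2$ are both realizable.
\end{LEM}
The proof is in the appendix.

\subsection{Polynomial-time algorithm for a given decomposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}(A)]
Working upwards from the leaves, we compute for each node $t$ the table of
normal forms of the realizable records for $Y=X_t$.

Let $t$ be a leaf. A ranking $\rho$ of $Y$ and a profile $q$ of $\ol Y$ use
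at most $2k$ positive numbers in total, so we may take these numbers from
$\{1,\dots,2k\}$. For each such pair we compute $S$ by
Lemma~\ref{lem:eval}. If R3 and R4 hold, we store the normal form of
$(\rho|_{\partial Y},\att_S|_{\ol Y},q)$.

Let $t$ be an inner node. A junction for the sets at its children uses at
most $5k$ positive numbers, so we may take them from $\{1,\dots,5k\}$. By
Lemma~\ref{lem:profile} there are at most $(5k)^{2k}(5kd+1)^{3k}$
candidates. For each we test the disjointness condition and look up the
normal forms of the two induced records in the tables of the children. If
all tests succeed, we store the normal form of the induced record for $Y$.
By Lemma~\ref{lem:join} the resulting table is correct.

There are fewer than $2n$ nodes, and with sorted tables each candidate
takes polynomial time. A suitable audience exists if and only if the table
at the root is nonempty. The bound $n^{O(k)}$ follows because we may assume
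$k,d\leq n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rw}]
Consider the symmetric function
\[
 f(Y)=\rk(A[Y,\ol Y])+\rk(A[\ol Y,Y])+|\partial Y|,
\]
which satisfies $f(\emptyset)=0$. The first two terms are submodular by the
rank inequality
\[
 \rk M[P,Q]+\rk M[P',Q']\geq
 \rk M[P\cup P',Q\cap Q']+\rk M[P\cap P',Q\cup Q'],
\]
which holds for every matrix $M$ (see~\cite{OS}). The third term equals
$|\eta(Y)|+|\eta(\ol Y)|-|V|$ and is submodular as well. The branch-width
of $f$ is at most $3k$.

Korhonen and Oum \cite[Theorem~1.1]{KO} prove the following. For an
integer-valued symmetric submodular function $f$ with $f(\emptyset)=0$ that
can be evaluated in polynomial time, one can find a branch-decomposition of
width at most $\ell$, or determine that none exists, in time
$2^{O(\ell^2)}n^{O(1)}$. We run their algorithm for $\ell=1,2,\dots$ until
it succeeds, and root the result by subdividing an edge. This gives a
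decomposition of $\rk$-width, and hence $\tri$-width, at most $3k$. Its cut
matrices have at most $2^{3k}$ distinct rows, so
Theorem~\ref{thm:main}(A) yields the claimed time.
\end{proof}

\subsection{Quasi-polynomial-time algorithm without a decomposition}

We now prove Theorem~\ref{thm:main}(B). The algorithm tests local
consistency, and a decomposition is used only in the analysis. We need a
standard balancing argument, which is proved in the appendix.

\begin{LEM}\label{lem:balance}
Every system $F$ has a decomposition of $\tri$-width at most $4\trw(F)$ and
height $O(\log n)$.
\end{LEM}

A \emph{position} $\pi=(W,\rho,S)$ consists of a set $W\subseteq X$, a
ranking $\rho$ of $W$ with ranks in $\{1,\dots,n\}$, and a set
$S\subseteq W$. We require that $X^+\cap W\subseteq S$, that
$X^-\cap S=\emptyset$, and that no attack within $S$ is successful. The
\emph{size} of $\pi$ is $|W|$. Restricting $\rho$ and $S$ to a subset of
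$W$ gives a \emph{restriction} of $\pi$, and $\pi$ is an \emph{extension}
of each of its restrictions.

\begin{DEF}
A \emph{$K$-strategy} is a nonempty set $\mathcal H$ of positions of size
at most $K$ that is closed under restrictions, such that every
$(W,\rho,S)\in\mathcal H$ of size less than $K$ has
\begin{enumerate}
\item[E1] for each $y\in X$, an extension $(W',\rho',S')\in\mathcal H$ with
$y\in W'$;
\item[E2] for each $y\in W\setminus S$, an extension
$(W',\rho',S')\in\mathcal H$ in which some $x\in S'$ attacks $y$
successfully.
\end{enumerate}
\end{DEF}

We can decide whether a $K$-strategy exists in time $n^{O(K)}$. Start with
all positions of size at most $K$, and repeatedly delete any position that
lacks a restriction or a required extension. If a suitable audience exists,
give it ranks in $\{1,\dots,n\}$ and let $S$ be its accepted set. Then the
restrictions of $(X,\rho,S)$ of size at most $K$ form a $K$-strategy. In
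view of Lemma~\ref{lem:balance}, the following converse proves
Theorem~\ref{thm:main}(B), with $K=O(k\log n)$.

\begin{LEM}
Suppose that $F$ has a decomposition of $\tri$-width at most $k$ and height
$h$, and that a $K$-strategy $\mathcal H$ exists for some
$K\geq6kh+k+2$. Then there is a suitable audience.
\end{LEM}
\begin{proof}
All positions in this proof belong to $\mathcal H$. For $Y\subseteq X$, a
position $\pi=(W,\rho,S)$ defines the profiles $p=\att_{S\cap Y}$ on
$\ol Y$ and $q=\att_{S\setminus Y}$ on $Y$. Passing to an extension can
only increase them. Call $\pi$ \emph{saturated for $Y$} if
$\partial Y\subseteq\eta(W)$ and all extensions of $\pi$ define the same
two profiles. In this case $(\rho|_{\partial Y},p,q)$ is the \emph{record
of $\pi$} for $Y$. Every extension of a saturated position is saturated and
has the same record.

For a node $t$, any position of size at most $K-3k$ can be made saturated
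for $X_t$ by adding at most $3k$ arguments. First use E1 to add one
argument for each value in $\partial X_t$, and call the result $\pi_0$.
Among all extensions of $\pi_0$, choose one that maximizes the sum of all
entries of the two profiles. By Lemma~\ref{lem:profile}, we can restrict it
to the arguments of $\pi_0$ and at most $2k$ others without changing these
profiles. Every extension of this restriction extends $\pi_0$, so the
restriction is saturated by maximality.

We prove the following statement by induction on the height $\ell$ of $t$:
\emph{if $\pi$ is saturated for $Y=X_t$ and has size at most
$K-6k\ell-k-2$, then its record for $Y$ is realizable.} Applied to the root
and the empty position, it proves the lemma.

Let $t$ be an inner node whose children carry $Y_1$ and $Y_2$. By adding at
most $6k$ arguments, extend $\pi$ to a position $(W,\rho,S)$ that is
saturated for both sets. Let $r$ be the restriction of $\rho$ to
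$\partial Y_1\cup\partial Y_2$, and let $p_1,p_2,q$ be the profiles defined
by $S\cap Y_1$, $S\cap Y_2$, $S\setminus Y$. Then $N_1$ and $N_2$ consist
of ranks of values private to $Y_1$ and $Y_2$, respectively, and $N_0$
consists of ranks of values outside $\eta(Y)$. Since $\rho$ is injective,
$(r,p_1,p_2,q)$ is a junction. It induces the records of this position for
$Y$, $Y_1$, and $Y_2$. The last two are realizable by induction, so the
first is realizable by Lemma~\ref{lem:join}.

Let $t$ be a leaf, and let $(r,p,q)$ be the record of $\pi$. After adding
at most $k$ arguments, we may assume that the ranking $\rho$ of $\pi$ is
defined on all of $\eta(Y)$ and that $\pi$ has size at most $K-2$. Let
$S^*\subseteq Y$ be the set that Lemma~\ref{lem:eval} provides for $\rho$
and $q$. We claim that every extension $(W',\rho',S')$ of $\pi$ satisfies
\begin{equation}\label{eq:agree}
 y\in S'\iff y\in S^*\qquad\text{for all }y\in W'\cap Y.
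\end{equation}
We use induction on $y$ along a topological order of the successful attacks
inside $Y$. By restricting, we may assume that $W'$ consists of $y$ and the
arguments of $\pi$, so that $|W'|<K$.

If $y\notin S'$, then E2 gives an extension whose chosen set contains a
successful attacker $x$ of $y$. If $x\in Y$, then $x\in S^*$ by induction.
If $x\notin Y$, then $q(y)\geq\rho(y)$ by saturation. In both cases
$y\notin S^*$. Conversely, let $y\notin S^*$. If $q(y)\geq\rho(y)$, then
$S'$ already contains a successful attacker of $y$. Otherwise $y$ has a
successful attacker $x\in S^*$. We add $x$ by E1, and by induction $x$
belongs to the chosen set of the extension. In both cases $y\notin S'$, by
the definition of a position. This proves~\eqref{eq:agree}.

Now $(\rho|_{\eta(Y)},S^*)$ realizes the record. Condition R1 holds by the
choice of $S^*$, and R3 holds because $\rho$ is injective. Every $y\in Y$
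can be added to $\pi$, so \eqref{eq:agree} implies R4. On $\ol Y$,
\eqref{eq:agree} gives $p\leq\att_{S^*}$. Adding any $x\in S^*$ to $\pi$
leaves $p$ unchanged by saturation, which gives the reverse inequality and
hence R2.
\end{proof}

\subsection{Hardness for all other cut measures}\label{sec:hard}

Our reductions pass through an auxiliary problem. A \emph{grouped digraph}
is a loopless digraph $D$ whose vertices are partitioned into nonempty
\emph{groups} $C_1,\dots,C_m$. An \emph{acyclic transversal} is a set that
contains exactly one vertex of each group and induces an acyclic subgraph.
A \emph{conflict} is a pair of opposite edges. We list the vertices of $D$
group by group. The \emph{cut matrices of $D$} are the adjacency matrices
from a prefix of this list to its complement, and from the complement to
the prefix.

We construct a value-based system $F(D)$ of value-width~3. Its arguments
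are
\begin{enumerate}
\item the vertices of $D$ and two arguments $x_0,x_{m+1}$, each with a
value of its own;
\item three arguments $x_j,y_j,z_j$ with a common value $v_j$, for
$1\leq j\leq m$.
\end{enumerate}
Its attacks are
\begin{enumerate}
\item the edges of $D$ and the attack $(x_1,x_0)$;
\item $(y_j,x_j)$, $(z_j,x_j)$, and $(x_{j+1},y_j)$, for $1\leq j\leq m$;
\item $(u,z_j)$, for $1\leq j\leq m$ and $u\in C_j$.
\end{enumerate}

\begin{CLM}\label{clm:gadget}
The following are equivalent: $D$ has an acyclic transversal; $x_1$ is
subjectively accepted in $F(D)$; $x_0$ is not objectively accepted in
$F(D)$.
\end{CLM}
\begin{proof}
An audience that accepts $x_j$, $1\leq j\leq m$, rejects $y_j$ and $z_j$.
It therefore accepts $x_{j+1}$ and some $u_j\in C_j$. So an audience that
accepts $x_1$ accepts a transversal $\{u_1,\dots,u_m\}$. No attack within
this set is successful. Thus ranks strictly increase along its edges, and
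it is acyclic.

Conversely, given an acyclic transversal, rank from lowest to highest
$x_0$, the unchosen vertices, $v_1,\dots,v_m$, then $x_{m+1}$, and finally
the chosen vertices in topological order. The chosen vertices and $x_{m+1}$
are accepted, so all $z_j$ are rejected. For $j=m,\dots,1$ it follows in
turn that $y_j$ is rejected and $x_j$ is accepted. Hence $x_0$ is rejected.
Finally, every audience that rejects $x_0$ accepts its only attacker $x_1$.
\end{proof}

\begin{CLM}\label{clm:cuts}
One can construct in polynomial time a decomposition of $F(D)$ with single
arguments at the leaves and boundaries of size at most one, such that the
following holds. After deleting at most two lines, each of its cut matrices
either has no entries or is a cut matrix of $D$ padded with zero lines.
\end{CLM}
\begin{proof}
List $x_0$, then $x_j,z_j,C_j,y_j$ for $j=1,\dots,m$, and then $x_{m+1}$.
The singletons and the nonempty prefixes of this list form a decomposition.
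The claim is clear for singletons and for the full set. For any other
prefix, let $x_j$ be the last of $x_1,\dots,x_m$ that it contains. Only
$v_j$ can lie in its boundary, and every crossing attack that is not an
edge of $D$ involves $y_j$ or $z_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
Part (A) follows from Theorem~\ref{thm:main}. For part (B), let $c$ be such
that matrices with $\mu\leq c$ have arbitrarily large triangular rank. In a
triangular submatrix, color each pair of indices $i>j$ by the entry in row
$i$ and column $j$. By Ramsey's Theorem and the monotonicity of $\mu$,
either all identity matrices satisfy $\mu\leq c$, or all matrices $L_\ell$
do, where $L_\ell$ is the $\ell\times\ell$ matrix with $L_\ell(i,j)=1$
exactly if $i\geq j$.

We reduce from the satisfiability of CNF formulas $\Phi$ in which each
variable occurs at most three times, which is NP-complete~\cite{Tovey}. In
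both cases, $D$ has a vertex for each occurrence of a literal, and the
occurrences in one clause form a group.

\emph{Case 1: all identity matrices satisfy $\mu\leq c$.} Then so does
every matrix with at most one nonzero entry per line, since it is a
submatrix of an identity matrix. For each occurrence $o$, add a group
$\{o^0,o^1\}$. Put $o$ in conflict with $o^b$, where $b$ is the truth value
of its variable that falsifies $o$. For distinct occurrences $o,u$ of the
same variable, put $o^0$ in conflict with $u^1$. An acyclic transversal now
amounts to a truth assignment together with a true literal in each clause.

List the new groups of each variable consecutively. A prefix then separates
the new vertices of at most one variable. After deleting these at most six
vertices, the crossing conflicts form a matching.

\emph{Case 2: all $L_\ell$ satisfy $\mu\leq c$.} Then so does every matrix
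whose rows, viewed as sets of columns, are totally ordered by inclusion.
Indeed, list its rows in increasing order and insert each column just
before the first row that contains it, or at the end if there is none. The
places in this list identify the matrix as a submatrix of some $L_\ell$.

Number the variables, and let $\lambda(o)$ be the number of the variable of
an occurrence $o$. Put complementary occurrences in conflict, and add the
edge $(o,u)$ whenever $\lambda(o)<\lambda(u)$. Since $\lambda$ is constant
on every cycle, a transversal is acyclic exactly if it contains no
complementary pair. So $D$ has an acyclic transversal if and only if $\Phi$
is satisfiable.

Suppose that a cut matrix of $D$ has incomparable rows $o,o'$. Then there
are columns $u,u'$ such that $(o,u)$ and $(o',u')$ are edges but $(o,u')$
and $(o',u)$ are not. This gives
\[
 \lambda(o)\leq\lambda(u)\leq\lambda(o')\leq\lambda(u')\leq\lambda(o).
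\]
So $o,o',u,u'$ are four distinct occurrences of one variable, a
contradiction.

Both types of matrices are preserved by padding with zero lines. Hence, in
either case, every cut matrix of the decomposition in Claim~\ref{clm:cuts}
satisfies $\mu\leq c$ after deleting at most eight lines. The $\mu$-width
of that decomposition is therefore bounded by a constant, and
Claim~\ref{clm:gadget} completes the proof.
\end{proof}

\begin{EXA}
The largest order of an identity submatrix is the cut measure that
underlies mim-width. It equals one on every $L_\ell$, so
Theorem~\ref{thm:dich}(B) applies. In contrast, stable extensions of
systems without values are kernels of the reversed digraph, and these can
be found in polynomial time given a decomposition of bounded
bi-mim-width~\cite{JKT}.
\end{EXA}

\section{Linear-time algorithm for bounded incidence treewidth}
\label{sec:tw}

For sparse systems we can retain the linear running time of~\cite{KOS}
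while allowing unbounded value-width.

\begin{THE}\label{thm:tw}
Given a tree decomposition of $G_F^\inc$ of width $k$ with $O(n)$ nodes,
\textsc{Subjective} and \textsc{Objective Acceptance} can be decided in
time $k!\,2^{O(k)}n$. Without a given decomposition, they can be decided in
time $2^{O(k\log k)}n$, where $k=\tw(G_F^\inc)$.
\end{THE}
\begin{proof}
A tree decomposition of width at most $5k+4$ with $O(n)$ nodes can be found
in time $2^{O(k)}n$~\cite{BDDFLP}, so it suffices to prove the first
statement. Root the given decomposition $(T,\chi)$, and duplicate bags so
that each node has at most two children. Put
\[
 B_t=\chi(t)\cap X,\qquad V_t=(\chi(t)\cap V)\cup\eta(B_t).
\]
Then $|V_t|\leq k+1$. We have $v\in V_t$ exactly if $\chi(t)$ meets the
connected set $\{v\}\cup\eta^{-1}(v)$, so the nodes $t$ with $v\in V_t$
form a subtree.

A \emph{state} at $t$ consists of a linear order $\leq_t$ on $V_t$ and
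disjoint sets $S_t,D_t\subseteq B_t$ with $X^+\cap B_t\subseteq S_t$ and
$X^-\cap S_t=\emptyset$. A choice of one state at each node is
\emph{consistent} if
\begin{enumerate}
\item at adjacent nodes $s,t$, the orders agree on $V_s\cap V_t$, and $S_s$
and $S_t$ agree on $B_s\cap B_t$;
\item $D_t$ consists of those $y\in B_t$ that lie in $D_s$ for a child $s$
of $t$, or are attacked by some $x\in S_t$ with $\eta(y)\leq_t\eta(x)$;
\item if $t$ is the highest node with $y\in B_t$, then $y\in S_t\cup D_t$.
\end{enumerate}

A suitable audience yields a consistent choice: restrict its order and its
accepted set to each node, and define $D_t$ by the second condition. The
third condition holds because each rejected argument shares a bag with an
accepted successful attacker.

Conversely, take a consistent choice. Two linear orders that agree on their
common elements have a common linear extension. When we visit the nodes
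from the root downwards, the values of $V_t$ seen earlier all occur at the
parent of $t$. Hence one audience extends all the orders $\leq_t$. Let
$S=\bigcup_tS_t$, so that $S\cap B_t=S_t$ for all $t$. If $y$ has a
successful attacker in $S$, then $y\in D_t$ at a bag containing both, so
$y\notin S$. If $y\notin S$, then $y\in D_t$ at its highest node, and
following the second condition downwards leads to a successful attacker in
$S$. By Lemma~\ref{lem:eval}, $S$ is the accepted set, and so the audience
is suitable.

We compute, from the leaves upwards, the states at $t$ that extend to a
choice satisfying the conditions in the subtree of $t$. For each child $s$,
first project its table to $V_s\cap V_t$ and $B_s\cap B_t$. Then try every
order on $V_t$, every set $S_t$, and the sets $D_s\cap B_t$ for the at most
two children. There are at most $(k+1)!\,8^{k+1}$ combinations, and each is
checked by table lookups in time polynomial in $k$. This gives the claimed
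bound.
\end{proof}

\section{Lower bounds on the running times}\label{sec:lb}

The Exponential Time Hypothesis (ETH) asserts that, for some $\delta>0$,
3SAT on $N$ variables cannot be solved in time $O(2^{\delta N})$. The
Strong Exponential Time Hypothesis (SETH) asserts that for each
$\varepsilon>0$ there is an $s$ such that $s$-SAT cannot be solved in time
$O(2^{(1-\varepsilon)N})$; see~\cite{IP}.

\begin{THE}\label{thm:eth}
Assume ETH. For systems of value-width~3, neither acceptance problem can be
decided
\begin{enumerate}
\item[(A)] in time $2^{o(k^2)}n^{O(1)}$, given a decomposition of
$\rk$-width at most $k$ with single arguments at the leaves;
\item[(B)] in time $f(k)n^{o(k)}$ for any function $f$, given a
decomposition of $\tri$-width at most $k$.
\end{enumerate}
\end{THE}

\begin{THE}\label{thm:seth}
Assume SETH and let $0<\varepsilon<1$. Neither acceptance problem can be
decided in time $(k!)^{1-\varepsilon}n^{O(1)}$
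\begin{enumerate}
\item[(A)] for systems of value-width~3, given a path decomposition of
$G_F^\ext$ of width at most $k$;
\item[(B)] for systems with at most $k$ values.
\end{enumerate}
\end{THE}

By Proposition~\ref{pro:compare} and its proof, part (A) shows that the
factor $k!\,2^{O(k)}=(k!)^{1+o(1)}$ in Theorem~\ref{thm:tw} is essentially
optimal under SETH, already for the parameter of~\cite{KOS}. Part (B) says
the same about the algorithm that tries all audiences.

\subsection{Encoding assignments by arrays}

We follow the idea of~\cite{BKN} to arrange the variables in a square array
and to make one copy of the array for each clause. We also allow large
entries, so that one construction proves both bounds.

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
Let $\Phi$ be a 3CNF formula with $N$ variables and $m=O(N^3)$ clauses, and
let $h,b$ be positive integers with $h^2b\geq N$. Distribute the variables
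over the cells of an $h\times h$ array, adding dummy variables so that each
cell has $b$ of them. A truth assignment is then an array with entries in
$\Sigma=\{0,\dots,2^b-1\}$.

The grouped digraph $D$ has one \emph{layer} for each clause. Layer $j$
consists of the groups $\{(j,i,a)\mid a\in\Sigma^h\}$ for $1\leq i\leq h$.
The vertex $(j,i,a)$ proposes $a$ as the $i$th row of the array if $j$ is
odd, and as its $i$th column if $j$ is even. Put $(j,i,a)$ in conflict with
$(j+1,i',a')$ if $a_{i'}\neq a'_i$. For clause $j$, add a group $Q_j$ with
one vertex per literal. This vertex is in conflict with each vertex of
layer $j$ whose proposal falsifies the literal.

A transversal selects an array in each layer. It is acyclic exactly if all
these arrays coincide and the selected literals are true. Hence $D$ has an
acyclic transversal if and only if $\Phi$ is satisfiable.

List the groups layer by layer, with $Q_j$ directly after layer $j$. The
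conflicts between consecutive layers are the nonzero positions of the
integer matrix with entries
\[
 a_{i'}-a'_i=\langle(a,-e_i),(e_{i'},a')\rangle,
\]
where $e_1,\dots,e_h$ are the unit vectors. This matrix has rank at most
$2h$. If $b=1$, then its reduction modulo 2 is the conflict matrix itself,
which thus has rank at most $2h$ over $\mathrm{GF}(2)$.

Consider a prefix that ends in layer $j$ or in $Q_j$. Each crossing
conflict joins layers $j-1$ and $j$, joins layers $j$ and $j+1$, or
involves $Q_j$. The first two kinds each form a submatrix of a conflict
matrix or its transpose, and the third kind is covered by three lines. The
three kinds occupy disjoint positions. Adding the ranks and the two lines
from Claim~\ref{clm:cuts}, we see that the decomposition of $F(D)$ has
$\tri$-width at most $k=4h+5$. If $b=1$, it also has $\rk$-width at most
$k$. The system has $n=O(mh2^{bh})$ arguments and can be constructed in
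time polynomial in $n$.

For (A), take $b=1$ and $h=\lceil\sqrt N\rceil$. By
Claim~\ref{clm:gadget}, the assumed algorithm decides $\Phi$ in time
$2^{o(N)}$. For (B), suppose that the running time is $f(k)n^{\gamma(k)}$
with $\gamma(k)=o(k)$. Take a constant $h$ and $b=\lceil N/h^2\rceil$. Then
$\Phi$ is decided in time $2^{(\gamma(4h+5)+O(1))N/h}$ times a polynomial
in $N$. For any $\delta>0$, this is $O(2^{\delta N})$ once $h$ is large
enough. Both conclusions contradict ETH.
\end{proof}

\subsection{Encoding assignments by orderings}

\begin{proof}[Proof of Theorem~\ref{thm:seth}]
Fix $s$, and let $\Phi$ be an $s$-CNF formula with $N$ variables, where $N$
is large. Put $b=\lfloor\log_2(N/\log_2^2N)\rfloor$. After adding dummy
variables, divide the variables into $\lceil N/b\rceil$ blocks of size $b$,
and identify the assignments of a block with the numbers $0,\dots,2^b-1$.
Let $U$ consist of an element $a_i$ for each block $i$ and of markers
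$r_1,\dots,r_{2^b-1}$. Then $|U|\leq(1+o(1))N/\log_2N$, and so
\begin{equation}\label{eq:fact}
 (|U|+3)!\leq2^{(1+o(1))N}.
\end{equation}

We translate $\Phi$ into a conjunction $\Psi$ of clauses, each of which is
a disjunction of comparisons between distinct elements of $U$. First
include the unit clauses $r_c<r_{c+1}$. A linear order on $U$ that
satisfies them assigns to block $i$ the number of markers below $a_i$. This
number differs from $c$ if and only if
\[
 (a_i<r_c)\ \vee\ (r_{c+1}<a_i),
\]
where a comparison with a nonexistent marker is omitted. For each clause of
$\Phi$ and each falsifying assignment $(c_i)$ of the at most $s$ blocks
that it meets, include the disjunction of these expressions for the numbers
$c_i$. The formula $\Psi$ has size $N^{O(s)}$, and some linear order
satisfies it if and only if $\Phi$ is satisfiable.

For (A), let $D$ have a singleton group for each element of $U$ and a group
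for each clause of $\Psi$. For each comparison $a<a'$ in the clause, this
group contains a new vertex $u$ with edges $(a,u)$ and $(u,a')$. A
transversal is acyclic exactly if its selected comparisons hold in a common
linear order. So $D$ has an acyclic transversal if and only if $\Psi$ is
satisfiable.

In the notation of Section~\ref{sec:hard}, start with the bag
$U\cup\{x_0,x_1\}$. For $j=1,\dots,m$, append the bags
$U\cup\{x_j,y_j,z_j,u\}$ for all $u\in C_j$, followed by the bag
$U\cup\{y_j,x_{j+1}\}$. Every edge of $D$ has an end in $U$, so this is a
path decomposition of the extended graph structure of $F(D)$. Its width is
at most $|U|+3$, and Claim~\ref{clm:gadget} applies.

For (B), use the values $U\cup\{v_0\}$. Create arguments $x_0$, $x_1$, and
one argument $z_j$ per clause of $\Psi$, all of value $v_0$, with attacks
$(x_1,x_0)$ and $(z_j,x_1)$. For each comparison $a<a'$ in clause $j$,
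create an argument $u$ of value $a$ and an argument $u'$ of value $a'$,
with attacks $(u,u')$ and $(u',z_j)$. Every audience accepts $u$, and so it
accepts $u'$ exactly if it ranks $a$ below $a'$. An audience that accepts
$x_1$ rejects every $z_j$ and therefore satisfies $\Psi$. Conversely, an
order that satisfies $\Psi$, extended by $v_0$ as the lowest value, accepts
$x_1$. Moreover, $x_0$ is rejected exactly if $x_1$ is accepted.

In both cases $k\leq|U|+3$ and $n=N^{O(s)}$. By \eqref{eq:fact}, the
assumed algorithm solves $s$-SAT in time $O(2^{(1-\varepsilon/2)N})$ for
every $s$, contradicting SETH.
\end{proof}

\section{Conclusion}\label{sec:con}

We have extended the tractability of value-based argumentation from
extended graph structures of bounded treewidth to systems given with a
decomposition of bounded triangular width. Such systems may be dense and
may have arbitrarily many arguments per value. Unless
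$\mathrm P=\mathrm{NP}$, no cut measure leads further.

Two questions remain open. The first is whether bounded triangular width
gives polynomial time, rather than quasi-polynomial time, when no
decomposition is supplied. The second concerns value-width~2. Our hardness
results for cut measures use three arguments per value, and the algorithm
of~\cite{KOS} for bipartite systems shows that two arguments per value can
be easier. We do not know whether Theorem~\ref{thm:dich}(B) holds in that
case.

\section*{Appendix: Technical proofs}

\begin{proof}[Proof of Proposition~\ref{pro:compare}]
The decomposition with a single node shows $\trw(F)\leq|V|$, and
$\tri\leq\rk$ shows $\trw(F)\leq\erw(F)$.

Take a tree decomposition of $G_F^\ext$. Each set $\eta^{-1}(v)$ is a
clique and hence lies in some bag. Attach to that bag a new bag
$\eta^{-1}(v)\cup\{v\}$. The result is a tree decomposition of $G_F^\inc$
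whose width is larger by at most one.

Now take a rooted tree decomposition $(T,\chi)$ of $G_F^\inc$ of width $k$.
For each argument $x$, attach a new leaf with bag $\{x\}$ to a bag
containing $x$. Duplicate bags so that each node has at most two children.
Let $Y_t$ be the set of arguments whose new leaves lie in the subtree of
$t$. The bag $\chi(t)$ meets every path of $G_F^\inc$ from $Y_t$ to
$\ol{Y_t}$. In particular, it contains an end of each crossing attack. So
the ones of each cut matrix of $Y_t$ are covered by $k+1$ lines, and its
rank is at most $k+1$. Each $v\in\partial Y_t$ gives a path $x,v,y$ with
$x\in Y_t$ and $y\notin Y_t$. These paths are disjoint for distinct values,
so $|\partial Y_t|\leq k+1$. Deleting nodes with empty sets and suppressing
nodes with one child yields a decomposition that shows $\erw(F)\leq k+1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:join}]
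Note that $\eta(Y)$ is the disjoint union of
$\partial Y_1\cup\partial Y_2$, the values private to $Y_1$, and the values
private to $Y_2$.

Suppose that $(\rho,S)$ realizes a record for $Y$ with third component $q$.
Let $S_i=S\cap Y_i$, let $p_i=\att_{S_i}$ on $\ol{Y_i}$, and let $r$ be the
restriction of $\rho$ to $\partial Y_1\cup\partial Y_2$. For $i=1,2$, the
set $N_i$ consists of ranks of values private to $Y_i$. By R3, the set
$N_0$ contains no rank of a value in $\eta(Y)$. Since $\rho$ is injective,
$(r,p_1,p_2,q)$ is a junction. By R2 it induces the given record. For
$y\in Y_i$ we have
\begin{equation}\label{eq:split}
 \max\{q_i(y),\att_{S_i}(y)\}=\max\{q(y),\att_S(y)\}.
\end{equation}
So $(\rho|_{\eta(Y_i)},S_i)$ satisfies R1 for the induced record for $Y_i$,
and R2 and R4 are immediate. A value private to $Y_i$ is private to $Y$ and
does not occur in $Y_{3-i}$. Its rank therefore lies in neither $\im q$ nor
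$\im p_{3-i}$, which gives R3.

Conversely, let $(r,p_1,p_2,q)$ be a junction, and let $(\rho_i,S_i)$
realize its induced record for $Y_i$, $i=1,2$. Let $M$ be the finite set of
positive numbers in the junction, and let
\[
 M_i=r(\partial Y_i)\cup\im p_i\cup\im q_i\subseteq M.
\]
An increasing bijection of $[0,\infty)$ that fixes $M_i$ pointwise turns
$\rho_i$ into another ranking that realizes the same record with the same
set $S_i$. Such a bijection can move the ranks outside $M_i$ so that they
avoid any given finite set. We may thus assume that the ranks of $\rho_1$
outside $M_1$ avoid $M$, and that the ranks of $\rho_2$ outside $M_2$ avoid
$M$ and all ranks of $\rho_1$. Call these ranks \emph{fresh}.

Let $v$ be private to $Y_i$. Then $\rho_i(v)\notin r(\partial Y_i)$ by
injectivity, and $\rho_i(v)\notin\im q_i$ by R3. So $\rho_i(v)$ is fresh or
lies in $N_i$. Every value that occurs in both $Y_1$ and $Y_2$ lies in both
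boundaries, where $\rho_1$ and $\rho_2$ agree with $r$. Hence
$\rho=\rho_1\cup\rho_2$ is well defined, and it is injective by the
disjointness condition of the junction.

Put $S=S_1\cup S_2$. Conditions R2 and R4 for $(\rho,S)$ follow from the
same conditions for the two parts. Condition R2 for the parts also gives
\eqref{eq:split}, and hence R1. Finally, let $v$ be private to $Y$. Its
rank is fresh or lies in $r(\partial Y_1\cup\partial Y_2)\cup N_1\cup N_2$,
so it is not in $N_0$. By injectivity it is not in $r(\partial Y)$ either.
Thus $\rho(v)\notin\im q$, which is R3.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
Let $T$ be the tree of a decomposition of $\tri$-width $k=\trw(F)$. It has
fewer than $2n$ nodes and maximum degree at most three. For a connected
subgraph $T'$ of $T$, let $Z(T')$ be the union of the sets at those leaves
of $T$ that lie in $T'$. A \emph{border edge} of $T'$ is an edge with
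exactly one end in $T'$.

Starting with $T$, we recursively split each part that has at least two
nodes by deleting one of its edges. If the part has at most three border
edges, choose an edge that leaves at most three quarters of its nodes on
each side. Such an edge exists in every tree of maximum degree at most
three. If the part has four border edges, choose an edge that leaves two of
them on each side. Such an edge exists because the smallest subtree
containing the four border edges has two nodes of degree three, and any
edge between these nodes will do. In the second case both new parts have
three border edges. So no part has more than four, and the recursion has
depth $O(\log n)$.

Label each part $T'$ with $Z(T')$, delete the nodes of the recursion tree
with empty labels, and suppress nodes with one child. This gives a
decomposition with the same leaf sets as before. Let $Z=Z(T')$. Each border
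edge of $T'$ corresponds to a cut $(X_t,\ol{X_t})$ that has $Z$ on one
side, and the other sides of these at most four cuts partition $\ol Z$.
Hence $|\partial Z|\leq4k$. Moreover, the columns of $A[Z,\ol Z]$ fall into
at most four classes, each of which forms a submatrix of an original cut
matrix. A triangular submatrix of order greater than $4k$ would have more
than $k$ columns in one class. Together with the corresponding rows, they
would form a triangular submatrix of order greater than $k$, which is
impossible. The same argument applies to the rows of $A[\ol Z,Z]$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BC} T.~J.~M. Bench-Capon. Persuasion in practical argument using
value-based argumentation frameworks. \emph{J. Logic Comput.} 13, 2003.

\bibitem{BKN} B.~Bergougnoux, T.~Korhonen, and J.~Nederlof. Tight lower
bounds for problems parameterized by rank-width. \emph{STACS}, 2023.
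arXiv:2210.02117.

\bibitem{BDDFLP} H.~L. Bodlaender, P.~G. Drange, M.~S. Dregi, F.~V. Fomin,
D.~Lokshtanov, and M.~Pilipczuk. A $c^kn$ 5-approximation algorithm for
treewidth. \emph{SIAM J. Comput.} 45, 2016.

\bibitem{Bonamy} M.~Bonamy, {\L}.~Kowalik, J.~Nederlof, M.~Pilipczuk,
A.~Soca{\l}a, and M.~Wrochna. On directed feedback vertex set parameterized
by treewidth. \emph{WG}, 2018.

\bibitem{BTV} B.-M. Bui-Xuan, J.~A. Telle, and M.~Vatshelle. Fast dynamic
programming for locally checkable vertex subset and vertex partitioning
problems. \emph{Theoret. Comput. Sci.} 511, 2013.

\bibitem{DJOO} K.~K. Dabrowski, P.~Jonsson, S.~Ordyniak, and G.~Osipov.
Solving infinite-domain CSPs using the patchwork property.
arXiv:2107.01428, 2021.

\bibitem{DKV} V.~Dalmau, P.~G. Kolaitis, and M.~Y. Vardi. Constraint
satisfaction, bounded treewidth, and finite-variable logics. \emph{CP},
2002.

\bibitem{Dung} P.~M. Dung. On the acceptability of arguments and its
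fundamental role in nonmonotonic reasoning, logic programming and
$n$-person games. \emph{Artificial Intelligence} 77, 1995.

\bibitem{Dunne07} P.~E. Dunne. Computational properties of argument systems
satisfying graph-theoretic constraints. \emph{Artificial Intelligence} 171,
2007.

\bibitem{Dunne10} P.~E. Dunne. Tractability in value-based argumentation.
\emph{COMMA}, 2010.

\bibitem{DBC} P.~E. Dunne and T.~J.~M. Bench-Capon. Complexity in
value-based argument systems. \emph{JELIA}, 2004.

\bibitem{DSW} W.~Dvo\v{r}\'ak, S.~Szeider, and S.~Woltran. Reasoning in
argumentation frameworks of bounded clique-width. \emph{COMMA}, 2010.

\bibitem{EGHJK} E.~Eiben, R.~Ganian, T.~Hamm, L.~Jaffke, and O.~Kwon. A
unifying framework for characterizing and computing width measures.
\emph{ITCS}, 2022. arXiv:2109.14610.

\bibitem{GW} G.~Gutin and M.~Wahlstr\"om. Tight lower bounds for the
workflow satisfiability problem based on the Strong Exponential Time
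Hypothesis. arXiv:1508.06829, 2015.

\bibitem{IP} R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT.
\emph{J. Comput. System Sci.} 62, 2001.

\bibitem{JKT} L.~Jaffke, O.~Kwon, and J.~A. Telle. Classes of intersection
digraphs with good algorithmic properties. \emph{STACS}, 2022.

\bibitem{Jelinek} V.~Jel\'{\i}nek. The rank-width of the square grid.
\emph{Discrete Appl. Math.} 158, 2010.

\bibitem{KR} M.~M. Kant\'e and M.~Rao. The rank-width of edge-coloured
graphs. \emph{Theory Comput. Syst.} 52, 2013.

\bibitem{KOS} E.~J. Kim, S.~Ordyniak, and S.~Szeider. Algorithms and
complexity results for persuasive argumentation. \emph{Artificial
Intelligence} 175, 2011. arXiv:1104.4290.

\bibitem{KO} T.~Korhonen and S.~Oum. Branch-width of connectivity functions
is fixed-parameter tractable. arXiv:2601.04756, 2026.

\bibitem{LMS} D.~Lokshtanov, D.~Marx, and S.~Saurabh. Slightly
superexponential parameterized problems. \emph{SIAM J. Comput.} 47, 2018.

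\bibitem{MHGF} Y.~Mahmood, M.~Hecher, J.~Groven, and J.~K. Fichte.
Structure-aware encodings of argumentation properties for clique-width.
arXiv:2511.10767, 2025.

\bibitem{OS} S.~Oum and P.~Seymour. Approximating clique-width and
branch-width. \emph{J. Combin. Theory Ser. B} 96, 2006.

\bibitem{Tovey} C.~A. Tovey. A simplified NP-complete satisfiability
problem. \emph{Discrete Appl. Math.} 8, 1984.

\end{thebibliography}
\end{document}
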